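# A Sharp Threshold for One-Shot Uniform Circular Formation of Separated Discs Starting Away from the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how many discs can be spaced evenly on a circle of radius $R$ when all of them start together and make one straight move at a common speed, as in the convex layers strategy of Kumar and Ratnoo. Consider $n$ discs of diameter $d$ whose centres are initially at least $s$ apart, with $s/d>1$ fixed, and lie within distance $r\ge s\sqrt n$ of the centre of the circle. If the margin $R-r$ is much larger than $d\sqrt n$, the worst-case threshold is
$$nd=(1+o(1))\,2\pi\sqrt{R^2-r^2}.$$
Above it, a square grid of agents admits no collision-free assignment to any inscribed regular $n$-gon. Below it, the assignment of minimum total length is collision-free for every such swarm. When no margin is imposed, the worst-case radius needed is $\Omega(n^{3/2}d)$ for every fixed $s/d$, $\Omega(n^{5/3}d)$ if $s\le1.03d$, and $\Omega(n^2d)$ if the discs may touch initially. Matching upper bounds are not obtained for the problem without a margin.

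## I. Introduction

Encirclement and boundary monitoring require a swarm to occupy a circle without leaving long unguarded arcs. Kumar and Ratnoo [1] showed that point agents can reach an enclosing circle in *one shot*. Goals are computed once from the initial positions, and the agents then move straight to them at a common speed, with no sensing or replanning. Their policy, built on convex layers, yields distinct goals and collision-free motion. It does not control the spacing of the goals, and it is evaluated for disc-shaped agents only by simulation. This raises the question of whether a better one-shot policy could provide both even spacing and safety for discs.

Even spacing is well understood when repeated moves are allowed. Flocchini et al. [2] form a regular polygon with point robots, and Maiti et al. [3] also minimize the largest displacement. Mondal et al. [4] treat disc-shaped robots on a circle whose radius is linear in $n$. These methods rely on repeated Look-Compute-Move cycles.

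The closest results on goal assignment each relax one requirement. SCRAM [5] reaches prescribed goals by straight moves at a common speed, but its guarantee is for point agents. CAPT [6] handles discs by minimizing the sum of squared distances. If the starts are more than $\Delta$ apart, and so are the goals, it keeps the agents more than $\Delta/\sqrt2$ apart. A radius $O(nd)$ then suffices when $s>\sqrt2\,d$, but each agent needs its own speed so that all arrive together. The planners in [7], [8] use minimum-length assignments for separated discs and execute the motion in stages. For the model of [1], the author is not aware of any earlier lower bound on the radius beyond the packing condition $2R\sin(\pi/n)\ge d$.

This work identifies an obstruction that is specific to that model. An agent approaching the circle obliquely passes close to the neighbouring goal, so it must get there before that goal is occupied. At a common speed, this requires a head start. Head starts accumulate along consecutive goals, and a compact swarm runs out of them. The contributions are the following.

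1. For a compact swarm placed off centre, every safe one-shot assignment leaves an empty arc of a specified length, wherever the goals are chosen (Theorem 1).
2. The minimum-length assignment to a regular polygon has an explicit clearance guarantee for every swarm with a positive margin (Theorem 2).
3. These bounds match, including the leading constant, when $s/d>1$ is fixed, $r\ge s\sqrt n$ and $R-r\gg d\sqrt n$ (Theorem 3).
4. Without a margin, the worst-case radius is superlinear in $n$, with exponent at least $3/2$, $5/3$ or $2$ according to the initial spacing (Theorem 4).

Section II collects two tools and Section III states the problem. The results are proved in Section IV and illustrated in Section V. Section VI concludes.

## II. Preliminaries

Throughout, $\mathcal C$ is a circle of radius $R$, centred at the origin unless stated otherwise.

### A. Distance to a Chord

**Proposition 1.** Let $x$ lie inside $\mathcal C$, let $g,g'\in\mathcal C$ satisfy $|g-g'|\le G$, and put $\ell=|g'-x|$. Let $g''$ be the second intersection of the line $xg'$ with $\mathcal C$. The distance $\kappa$ from $g$ to this line satisfies
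$$\kappa=\frac{|g-g'|\,|g-g''|}{2R}\le\frac{G}{2R}\left(\ell+\frac{R^2-|x|^2}{\ell}+G\right).\tag{1}$$

*Proof.* The equality is the formula for an altitude of a triangle with circumradius $R$. The intersecting chords theorem gives $|g'-g''|=\ell+(R^2-|x|^2)/\ell$. Finally, $|g-g''|\le|g'-g''|+G$. ∎

### B. Minimum-Length Assignments

**Definition 1.** A bijection from $n$ initial positions to $n$ goals is a *minimum-length assignment* if it minimizes the sum of the Euclidean distances between matched points.

Given the distances, such an assignment can be computed in $O(n^3)$ operations [9].

## III. Uniform Circular Distribution Problem

Consider $n\ge3$ discs of diameter $d$ with initial centres $x_1,\dots,x_n$ inside $\mathcal C$. The swarm is *$s$-separated* if $|x_i-x_j|\ge s$ for all $i\ne j$, where $s\ge d$. An *assignment* gives agent $i$ a goal $g_i\in\mathcal C$. The motion model is that of [1].

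- (A1) The planner knows all initial positions.
- (A2) All agents start at $t=0$ and move straight to their goals at the same speed, normalized to one.
- (A3) An agent stays at its goal after reaching it.

Writing $\ell_i=|g_i-x_i|$ and $u_i=(g_i-x_i)/\ell_i$, the position of agent $i$ is
$$x_i(t)=x_i+\min\{t,\ell_i\}\,u_i .$$
The segment $x_ig_i$ is the *path* of agent $i$.

**Definition 2.** The *clearance* of an assignment is $\mathcal E=\min_{i\ne j}\min_{t\ge0}|x_i(t)-x_j(t)|$. The assignment is *safe* if $\mathcal E\ge d$. It is *uniform* if its goals are the vertices of a regular $n$-gon. An open arc of $\mathcal C$ is *empty* if it contains no goal.

The objective is a safe uniform assignment, and the planner may choose the orientation of the polygon. For $0\le r<R$, write
$$b=R-r,\qquad L=\sqrt{R^2-r^2}.$$
Note that $b\le L^2/R$. A swarm has *margin* $b$ if $|x_i|\le r$ for all $i$.

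## IV. Main Results

### A. Lower Bound on the Largest Empty Arc

The safety proof in [1] uses the fact that, at a common speed, the nearer agent reaches a point first. For discs, a quantitative version of this ordering becomes necessary.

**Proposition 2.** Consider agents $i\ne j$ in a safe assignment with $|g_i-x_j|\le\ell_j$ and $|g_i-g_j|\le\ell_j$. If the distance $\kappa$ from $g_i$ to the line $x_jg_j$ is less than $d$, then
$$|g_i-x_i|-|g_i-x_j|\ \ge\ d-\kappa-\frac{\kappa^2}{|g_i-x_j|}.\tag{2}$$

*Proof.* The path of $j$ is a longest side of the triangle $x_jg_jg_i$, so it contains the foot $z$ of the perpendicular from $g_i$. At time $t=|z-x_j|$, agent $j$ is at distance $\kappa$ from $g_i$, and agent $i$ is at distance $\max\{\ell_i-t,0\}$ from $g_i$. Safety and $\kappa<d$ give $\ell_i-t\ge d-\kappa$. Moreover,
$$|g_i-x_j|-t=\frac{\kappa^2}{|g_i-x_j|+t}\le\frac{\kappa^2}{|g_i-x_j|}.$$
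Subtracting proves (2). ∎

**Theorem 1.** Let $0<\varepsilon\le1/2$. Suppose that all agents lie within distance $\rho$ of a point $c$ with $|c|=r$, where
$$d\le\rho\le\frac{\varepsilon^2L^2}{16R}.$$
Then every safe assignment leaves an empty arc of length
$$G=(1-\varepsilon)\frac{dR}{L}.$$
In particular, a safe uniform assignment exists only if $(1-\varepsilon)nd\le2\pi L$.

*Proof.* The goals of a safe assignment are at least $d$ apart, which settles the case $G\le d$. Hence assume $L<(1-\varepsilon)R$, which implies $r\ge\varepsilon R\ge\varepsilon L$. Put $\delta=\varepsilon^2/16$. The hypothesis gives
$$\rho R\le\delta L^2,\qquad d\le\rho\le\delta L,\qquad G\le\delta L.\tag{3}$$
Suppose, for a contradiction, that every open arc of length $G$ contains a goal.

*Step 1: Choice of an arc.* Take $c=(r,0)$. Let $\mathcal A$ be the arc of length $\varepsilon L/2$ that starts at $(r,L)$ and runs counterclockwise. Let $y=(y_1,y_2)\in\mathcal A$ have polar angle $\varphi$, and let $|x-c|\le\rho$. Since $y_2\ge3L/4$,
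$$\frac12\frac{\mathrm d}{\mathrm d\varphi}|y-x|^2=\det(x,y)\ge ry_2-\rho R\ge\Big(\frac{3\varepsilon}4-\delta\Big)L^2>0.$$
Thus the distance from $x$ increases along $\mathcal A$. In particular $|y-c|\ge L$, and (3) gives
$$(1-\delta)L\le|y-x|\le\Big(1+\frac\varepsilon2+\delta\Big)L,\qquad R^2-|x|^2\le(1+2\delta)L^2.\tag{4}$$

*Step 2: Each goal requires a head start.* Let $g_i,g_j$ be consecutive goals on $\mathcal A$, in that order. The arc between them has length at most $G$. By (1), (3), (4) and $(1+2\delta)/(1-\delta)\le1+4\delta$, the distance from $g_i$ to the line $x_jg_j$ satisfies
$$\kappa\le\frac{GL}{2R}\Big(2+\frac\varepsilon2+6\delta\Big)\le\Big(1-\frac{3\varepsilon}4+3\delta\Big)d<d.$$
Step 1 gives $|g_i-x_j|\le\ell_j$, and $|g_i-g_j|\le\delta L\le\ell_j$. Also $\kappa^2/|g_i-x_j|\le d^2/((1-\delta)L)\le2\delta d$. Proposition 2 therefore yields
$$|g_i-x_i|-|g_i-x_j|\ge\Big(\frac{3\varepsilon}4-5\delta\Big)d.\tag{5}$$

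*Step 3: The head starts accumulate.* For each agent $k$, define
$$f_k(y)=|y-x_k|-|y-c|,\qquad e_k=f_k(g_k)\in[-\rho,\rho].$$
The gradient of $f_k$ is a difference of two unit vectors. On $\mathcal A$, its norm is at most $2\rho/|y-c|\le2\rho/L$. Hence $f_j(g_j)-f_j(g_i)\le2\rho G/L\le2\delta d$. Together with (5), this gives
$$e_i-e_j\ge\Big(\frac{3\varepsilon}4-7\delta\Big)d\ge\frac{\varepsilon d}{2}.\tag{6}$$
The arc $\mathcal A$ contains at least $\lfloor\varepsilon L/(2G)\rfloor$ goals, and $\varepsilon L/(2G)\ge8\rho/(\varepsilon d)$. Since $\rho/(\varepsilon d)\ge2$, it contains at least $7\rho/(\varepsilon d)$ consecutive pairs. Summing (6) over these pairs gives a total decrease of at least $7\rho/2$. This is impossible for numbers in $[-\rho,\rho]$.

For a uniform assignment the longest empty arc has length $2\pi R/n$, which proves the last assertion. ∎

**Remark 1.** Theorem 1 places no restriction on how the goals are selected. It applies to the convex layers policy and to any replacement obeying (A1)–(A3), including policies whose paths cross.

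### B. Collision Avoidance under the Minimum-Length Assignment

Exchanging the goals of two agents is a classical way to exclude collisions, and it is used in [5], [6]. The next result gives the form needed for discs moving at a common speed.

**Proposition 3.** Consider a minimum-length assignment in which every path has length at least $b>0$. Suppose that, for all $i\ne j$, both $|x_i-x_j|$ and the distance from $g_i$ to the path of $j$ are at least $\mu>0$. Then
$$\mathcal E\ge(\mu^{-2}+b^{-2})^{-1/2}.$$

*Proof.* Take two agents with $\ell_i\le\ell_j$. Their distance is at least $\mu$ at $t=0$ and at every $t\ge\ell_i$. Suppose that its minimum is smaller than $\mu$. The minimum is then attained at some $\tau\in(0,\ell_i)$, where the relative position is perpendicular to $u_j-u_i\ne0$. Choose coordinates in which
$$x_i(\tau)=(0,0),\quad x_j(\tau)=(a,0),\quad u_i=(\cos\gamma,-\sin\gamma),\quad u_j=(\cos\gamma,\sin\gamma).$$
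Here $|a|<\mu$ is the minimum distance and $\sin\gamma\ne0$. Put $p=\ell_i-\tau$ and $q=\ell_j-\tau\ge p$. Direct expansion gives
$$|g_i-x_j|^2=(\ell_i-a\cos\gamma)^2+(a^2-4\tau p)\sin^2\gamma,$$
$$|g_j-x_i|^2=(\ell_j+a\cos\gamma)^2+(a^2-4\tau q)\sin^2\gamma.$$
If $a^2<4\tau p$, then $|a|<\ell_i\le\ell_j$, and these identities imply $|g_i-x_j|+|g_j-x_i|<\ell_i+\ell_j$. This contradicts minimality, so $4\tau p\le a^2$.

Since $\tau+p\ge b$, it follows that $\min\{\tau,p\}\le a^2/(2b)$. The squared distances at times $0$ and $\ell_i$ are $a^2+4\tau^2\sin^2\gamma$ and $a^2+4p^2\sin^2\gamma$. Both are at least $\mu^2$, so
$$\mu^2\le a^2+\frac{a^4}{b^2}\le a^2\Big(1+\frac{\mu^2}{b^2}\Big).$$
This is the required bound on $|a|$. ∎

Let $\alpha=\arccos(r/R)$, and define
$$\omega(\varphi)=R\cos(\alpha-\varphi)-r,\qquad w=\omega\big(\min\{2\pi/n,\alpha\}\big).\tag{7}$$
On $[0,\alpha]$, the function $\omega$ increases from $0$ to $b$.

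**Theorem 2.** For every $s$-separated swarm with margin $b>0$ and every regular $n$-gon inscribed in $\mathcal C$, each minimum-length assignment satisfies
$$\mathcal E\ge\big(\min\{s,w\}^{-2}+b^{-2}\big)^{-1/2}.\tag{8}$$

*Proof.* All paths have length at least $b$. By Proposition 3, it suffices to show that $g_i$ is at distance at least $w$ from the path of $j\ne i$. After a rotation and possibly a reflection, $g_j$ has polar angle $0$ and $g_i$ has polar angle $\varphi\in[2\pi/n,\pi]$.

Let $\nu$ be the unit vector with polar angle $\max\{\varphi,\alpha\}$. Both $\langle x_j,\nu\rangle$ and $\langle g_j,\nu\rangle$ are at most $r$, so the same holds along the whole path of $j$. On the other hand,
$$\langle g_i,\nu\rangle-r=\omega(\min\{\varphi,\alpha\})\ge w.\qquad∎$$

### C. The Threshold

**Theorem 3.** Let $0<\varepsilon\le1/2$.

(i) Suppose that $s\ge(1+\varepsilon)d$, $b\ge3d/\varepsilon$ and
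$$(1+\varepsilon)\,nd\le2\pi\sqrt{R^2-r^2}.$$
For every $s$-separated swarm with margin $b$, each minimum-length assignment to any inscribed regular $n$-gon is safe.

(ii) Suppose that $r\ge s\sqrt n$, $b\ge32s\sqrt n/\varepsilon^2$ and
$$(1-\varepsilon)\,nd>2\pi\sqrt{R^2-r^2}.$$
Then some $s$-separated swarm with margin $b$ has no safe uniform assignment.

*Proof.* (i) Put $\varphi_0=(1+\varepsilon)d/L$, so that $\varphi_0\le2\pi/n$. Since $(1+\varepsilon)d\le b\le L^2/R$, also $\varphi_0\le L/R=\sin\alpha\le\alpha$. Using $\omega'(0)=L$ and $\omega''\ge-R$,
$$w\ge\omega(\varphi_0)\ge L\varphi_0-\frac{R\varphi_0^2}{2}\ge(1+\varepsilon)d-\frac{9d^2}{8b}\ge\Big(1+\frac\varepsilon2\Big)d.$$
Now (8) gives $d^2/\mathcal E^2\le(1+\varepsilon)^{-1}+\varepsilon^2/9<1$.

(ii) Take $n$ points of a square grid with spacing $s$ and $\lceil\sqrt n\,\rceil$ points per side. They fit in a disc of radius $s\sqrt n$. Centre this disc at $(r-s\sqrt n,0)$. The swarm then has margin $b$ and lies within $\rho=2s\sqrt n$ of $c=(r,0)$. Since $d\le\rho\le\varepsilon^2b/16\le\varepsilon^2L^2/(16R)$, Theorem 1 applies. ∎

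**Remark 2.** Fix $s/d>1$. Letting $\varepsilon$ tend to zero slowly gives two forms of the threshold.

- If $r/R\in(0,1)$ is fixed and $R/d\to\infty$, the smallest swarm with margin $R-r$ that has no safe uniform assignment contains $(1+o(1))\,2\pi\sqrt{R^2-r^2}/d$ agents.
- If $d\sqrt n\ll b\ll nd$, the radius beyond which every swarm with margin $b$ has a safe uniform assignment is $(1+o(1))\,n^2d^2/(8\pi^2b)$. This follows from $L^2=2Rb-b^2$.

### D. Swarms Close to the Boundary

The formulation in [1] allows agents anywhere inside $\mathcal C$. Let $R^*(n,s)$ be the supremum of the radii for which some $s$-separated swarm of $n$ agents inside $\mathcal C$ has no safe uniform assignment.

In Theorem 1, the available head start is limited by the size of the swarm. In a tight packing it is limited further, because neighbours obstruct each other. In the next definition and proposition, $d=1$. The coordinates $(X,Y)$ have their origin at the lowest point of $\mathcal C$, so that $\mathcal C$ has the equation $X^2+Y^2=2RY$.

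**Definition 3.** Agent $j$ is a *blocker* of agent $i$ if $x_j-x_i=(a,-h)$ with $1/4\le a\le1$ and $0\le h\le0.995$.

**Proposition 4.** Let $W=n/(80\pi)$, let $T\ge1$ satisfy $W\ge10^5T^2$, and let $R=W^2/T$. Suppose that the swarm lies in $Q=[-W,0]\times[T,2T]$. Suppose also that a blocker can be designated for all but at most $60T$ agents, with no agent designated more than twice. Then there is no safe uniform assignment.

*Proof.* In these coordinates, the quantity $R^2-|x|^2$ in (1) becomes $2RY-X^2-Y^2$. On $Q$ it lies between $W^2-4T^2>0$ and $4W^2$. In particular, $Q$ is inside $\mathcal C$. On the lower half of $\mathcal C$,
$$X^2/(2R)\le Y\le X^2/R.\tag{9}$$
Let $\mathcal A$ and $\mathcal B$ be the parts of the lower half with $3W\le X\le15W$ and $-2W\le X<3W$, respectively. By (9), $4T<Y\le225T$ on $\mathcal A$.

Suppose that a safe uniform assignment exists. Its goals are spaced by arcs of length $\sigma=2\pi R/n=W/(40T)$.

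*Step 1: Later goals on $\mathcal A$ are served from further right.* For $g\in\mathcal A$ and $x\in Q$,
$$3W\le|g-x|\le17W,\qquad 0\le|g-x|-\big(X(g)-X(x)\big)\le\frac{(225T)^2}{6W}<0.1.\tag{10}$$
Moreover, $|g-x|$ increases as $g$ moves to the right. Let $g_i,g_j$ be consecutive goals on $\mathcal A$, from left to right. Inequality (1) gives
$$\kappa\le\frac\pi n\Big(17W+\frac{4W}3+\sigma\Big)\le\frac{20\pi W}{n}=\frac14 .$$
Proposition 2 applies and gives $|g_i-x_i|-|g_i-x_j|\ge1/2$. By (10), $X(x_j)>X(x_i)$. Thus the initial $X$-coordinates increase strictly along the goals on $\mathcal A$.

*Step 2: A blocker cannot cross the line of the agent it blocks.* Let $g_i\in\mathcal A$, and let $j$ be a blocker of $i$. The heading $\theta$ of agent $i$ satisfies $0<\theta\le75T/W<10^{-3}$. In the frame with origin $x_i$ and first axis $u_i$, agent $j$ starts at $(a',-h')$, where
$$a'=a\cos\theta-h\sin\theta\in(0.2,1),\qquad h'=a\sin\theta+h\cos\theta\in(0,1).$$
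Suppose that $g_j$ is strictly above the line $x_ig_i$. Then $u_j=(\cos\gamma,\sin\gamma)$ in this frame, with $\sin\gamma>0$, and agent $j$ reaches the line at time $t_1=h'/\sin\gamma<\ell_j$. Put $t_2=a'/(1-\cos\gamma)$ and $t_0=\min\{t_1,t_2\}$. Then
$$x_j(t_0)-(t_0,0)=\big(a'-t_0(1-\cos\gamma),\ -h'+t_0\sin\gamma\big).$$
The first coordinate lies in $[0,a']$, the second lies in $[-h',0]$, and one of them vanishes. This vector therefore has length less than $1$.

It remains to check that $t_0\le\ell_i$, so that agent $i$ is at $(t_0,0)$.

*Case 1: $t_0=t_1$.* Agent $j$ is on the line, inside $\mathcal C$, with first coordinate at least $t_0$. Hence $t_0\le\ell_i$.

*Case 2: $t_0=t_2$.* Here $t_0\cos\gamma=t_0-a'$ and $0\le t_0\sin\gamma\le h'$. Hence $t_0\le(a'^2+h'^2)/(2a')\le5<\ell_i$.

Both cases contradict safety. Thus $g_j$ lies on or below the line $x_ig_i$.

*Step 3: Counting.* The second intersection of the line $x_ig_i$ with $\mathcal C$ has height less than $2T$, so it has $X\ge-2W$ by (9). By Step 2, $g_j$ lies on the lower half of $\mathcal C$ with $-2W\le X(g_j)<X(g_i)$. Since $X(x_j)>X(x_i)$, Step 1 excludes $g_j\in\mathcal A$. Therefore $g_j\in\mathcal B$.

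The arc $\mathcal A$ has length at least $12W$ and contains at least $480T-1$ goals. As $R\ge10^5W$, the arc $\mathcal B$ has length at most $5.1W$ and contains at most $204T+1$ goals. All but at most $60T$ of the agents sent to $\mathcal A$ have a designated blocker, which is sent to $\mathcal B$. Consequently
$$480T-1\le60T+2(204T+1),$$
which is false for $T\ge1$. ∎

**Theorem 4.** The following bounds hold, with asymptotics taken as $n\to\infty$.

(a) For every $s\ge d$ and $R\ge64s\sqrt n$, there is an $s$-separated swarm for which every safe assignment leaves an empty arc of length $\frac d{16}\sqrt{R/(s\sqrt n)}$. Consequently, $R^*(n,s)=\Omega(n^{3/2}d)$ for every fixed $s/d$.

(b) If $d\le s\le1.03d$, then $R^*(n,s)=\Omega(n^{5/3}d)$.

(c) $R^*(n,d)=\Omega(n^2d)$.

*Proof.* (a) Put $\rho=s\sqrt n$, and choose $r$ so that $L^2=64\rho R$. Place the grid from Theorem 3 within distance $\rho$ of $(r,0)$. It is inside $\mathcal C$, because $R-r\ge L^2/(2R)=32\rho$. Theorem 1 with $\varepsilon=1/2$ gives the stated arc. This arc is longer than $2\pi R/n$ whenever $R<n^{3/2}d^2/(1024\pi^2s)$.

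(b) Set $d=1$, $m=\lceil n^{1/3}\rceil$ and $T=2m$. For large $n$, $W\ge10^5T^2$. The vectors
$$v_1=1.03(\cos15^\circ,-\sin15^\circ),\qquad v_2=1.03(\cos75^\circ,-\sin75^\circ)$$
generate a triangular lattice of spacing $1.03$. Both are offsets allowed by Definition 3. Consider the $m^3$ sites
$$(-3mi,\,T)-kv_1-lv_2,\qquad i,k,l\in\{0,\dots,m-1\}.$$
They form $m$ rhombi, each of width and height less than $1.3m$. The sites therefore lie in $Q$ and are $1.03$-separated. Delete sites in decreasing order of $k+l$ until $n$ remain.

Each remaining agent with $k+l>0$ has a blocker, obtained by reducing $k$ or $l$ by one. No agent is designated more than twice, and at most $m$ agents have $k+l=0$. Proposition 4 applies with $R=W^2/(2m)=\Omega(n^{5/3})$.

(c) Set $d=1$ and $T=252>80\pi$. Arrange the agents in $Q$ in at most $252$ horizontal rows, with unit spacing within and between rows. Every agent except the last in its row has its right neighbour as a blocker. For large $n$, Proposition 4 applies with $R=W^2/252=\Omega(n^2)$. ∎

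### E. Discussion

Theorem 4(a) also rules out approximately even spacing. When $s/d$ is fixed and $R=\Theta(nd)$, the mean spacing of the goals is $\Theta(d)$. Every safe assignment for the grid nevertheless leaves an empty arc of length $\Omega(n^{1/4}d)$. For $s>\sqrt2\,d$, comparison with [6] shows that this loss is caused by the common speed.

For fixed $s/d>1$, Theorem 3(i) shows that a radius $O(n^2d^2/b)$ suffices when the margin satisfies $Cd\le b\le nd$, where $C$ depends only on $s/d$. The swarms in Theorem 4(a) and (b) have margins of order $n^{1/2}d$ and $n^{1/3}d$. For fixed $s/d>1$, the exponents $3/2$ and $5/3$ are therefore optimal among swarms with those respective margins. They are not claimed to be optimal for $R^*(n,s)$, which also covers swarms with smaller margins.

The constants in the impossibility results have not been optimized, and these results take effect only for very large swarms. The guarantee (8) is useful at moderate sizes, as shown next.

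## V. Illustrative Examples

### A. Example 1

The simulations in [1] use $d=0.15$ m and $s=0.4$ m. The table evaluates (7) and (8) for three of the pairs $(n,R)$ considered there, with computed values rounded down.

| $n$ | $R$ (m) | Margin $b$ (m) | $w$ (m) | Guaranteed clearance (m) |
|---|---|---|---|---|
| 100 | 40 | 0.25 | 0.201 | 0.157 |
| 1000 | 200 | 1.6 | 0.154 | 0.153 |
| 2000 | 150 | 8 | 0.151 | 0.151 |

In each row, every $0.4$ m-separated swarm with the listed margin reaches a regular polygon safely. The margin is an additional assumption, since the simulations in [1] sample positions from the whole disc.

### B. Example 2

Fix $s/d>1$ and let $R/d\to\infty$. About $2\pi R/d$ discs fit on the circle. If the agents may start anywhere within radius $0.8R$, Remark 2 shows that a one-shot uniform formation can be guaranteed for asymptotically $60\%$ of this number, and no more. If they may start anywhere within $0.99R$, the fraction falls to about $14.1\%$.

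## VI. Conclusion

For discs with a fixed initial spacing ratio $s/d>1$, a starting radius $r\ge s\sqrt n$ and a margin $R-r\gg d\sqrt n$, the worst-case capacity of one-shot uniform circular formation is asymptotically $2\pi\sqrt{R^2-r^2}/d$. The minimum-length assignment attains it, and a square grid shows that no policy with simultaneous straight motion at a common speed can exceed it. Without a margin, the required radius grows at least as $n^{3/2}d$, and the lower bound strengthens for tight packings. Its exact order in that setting remains open.

## References

[1] G. Kumar and A. Ratnoo, "A novel convex layers strategy for circular formation in multi-agent systems," *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, doi:10.1109/TSMC.2025.3648313. arXiv:2404.11351.

[2] P. Flocchini, G. Prencipe, N. Santoro, and G. Viglietta, "Distributed computing by mobile robots: Uniform circle formation," *Distributed Computing*, vol. 30, 2017.

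[3] A. Maiti, P. Shukla, and S. Bhagat, "Min-max uniform circle formation by asynchronous mobile robots," arXiv:2610.05008, 2026.

[4] M. Mondal, S. Gan Chaudhuri, A. Dutta, K. Mukhopadhyaya, and P. Chatterjee, "Uniform circle formation by oblivious swarm robots," arXiv:2012.07113, 2020.

[5] P. MacAlpine, E. Price, and P. Stone, "SCRAM: Scalable collision-avoiding role assignment with minimal-makespan for formational positioning," in *Proc. AAAI Conference on Artificial Intelligence*, 2015.

[6] M. Turpin, N. Michael, and V. Kumar, "CAPT: Concurrent assignment and planning of trajectories for multiple robots," *International Journal of Robotics Research*, vol. 33, no. 1, 2014.

[7] K. Solovey, J. Yu, O. Zamir, and D. Halperin, "Motion planning for unlabeled discs with optimality guarantees," in *Proc. Robotics: Science and Systems*, 2015. arXiv:1504.05218.

[8] T. Farhana, O. Filtser, and S. Goldshtein, "Unlabeled multi-robot motion planning with improved separation trade-offs," arXiv:2603.19502, 2026.

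[9] J. Edmonds and R. M. Karp, "Theoretical improvements in algorithmic efficiency for network flow problems," *Journal of the ACM*, vol. 19, no. 2, 1972.
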